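# Injectivity of Random Convolutional ReLU Layers: a $\sqrt{\log K}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected Gaussian ReLU layer is injective with high probability once it expands its input by a fixed factor. We show that this fails for convolutional layers. With $n$ input channels and filters of $K$ taps, the required number of output channels grows without bound in $K$. For filters as long as the signal, on any finite abelian group, we prove that $O(n+\sqrt{n\log K})$ output channels suffice. This order is exact for dyadic convolution. For circular convolution of signals and images, it is exact up to a factor $\sqrt{\log\log K}$. The lower bound also holds for short filters, at every resolution.

## 1. Introduction

Inverse problems, generative models and feature inversion all require recovering the input of a network from its activations. Since a ReLU discards every negative coefficient, a layer must be redundant for this to be possible. For fully connected Gaussian layers, a constant ratio of outputs to inputs is enough (Puthawala et al., 2022), and the critical ratio has recently been characterized (Xie, 2026).

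However, the layers used for signals and images are convolutional. Their weight matrices consist of translates of a few filters, so arguments based on independent rows do not apply. For $n$ input channels, $q$ output channels and $K$ taps, $q\ge 2n$ is necessary. Applying the fully connected result to each patch shows that $q\ge CnK$ is sufficient. We know of no better bounds in the literature. In particular, it has been open whether a constant expansion $q/n$ is enough.

This work answers that question and determines how the required expansion grows:

- Constant expansion is not enough. For fixed $n$ and spatial dimension, a Gaussian layer needs at least order $\sqrt{\log K/\log\log K}$ channels, at every resolution.
- For full-length filters on any finite abelian group, $C(n+\sqrt{n\log K})$ channels suffice. A matching lower bound holds on $\mathbb Z_2^d$.
- For full-length filters on signals and images, constant expansion suffices exactly when $\log K=O(n)$.

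Our upper bound does not cover filters shorter than the signal. Proofs not given in the main text are in the appendices.

## 2. Related Works

Bruna et al. (2014), Puthawala et al. (2022) and Haider et al. (2024) related the injectivity of a ReLU layer to the span of its active rows. Puthawala et al. also gave a deterministic sufficient condition for convolutional layers. The fully connected Gaussian threshold was studied further by Maillard et al. (2023) and Xie (2026). Gilbert et al. (2017) analyzed approximate inversion of random convolutional layers under a sparsity model, which does not give injectivity on all inputs.

Our upper bound rests on a comparison of $L_1$ and $L_2$ norms. Its closest relative is the Bourgain–Talagrand theorem, by which these norms agree up to $\sqrt{\log K\log\log K}$ on the span of a suitable proportion of the characters (Talagrand, 1998; Guédon et al., 2008). As in Guédon et al., we work in $L_p$ with $p$ near one. Our greedy step is a $p$-norm mirror descent update (Gentile, 2003), and Lee (2017) used related entropy methods to cover large Fourier spectra.

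The lower bound on $\mathbb Z_2^d$ adapts the idea of finding a subgroup inside a random set of characters. This appears in an example of Bourgain (see Guédon et al., 2008) and in Błasiok et al. (2019).

## 3. Convolutional ReLU Layers

### 3.1 Definition

Let $G$ be a finite abelian group. The choices $\mathbb Z_N$ and $\mathbb Z_N^2$ give periodic signals and images, and $\mathbb Z_2^d$ gives dyadic convolution. Let $\Omega\subset G$ be the filter support, with $K=|\Omega|\ge2$. For an input $x:G\to\mathbb R^n$, the layer is

$$
F(x)=\sigma(Wx),\qquad (Wx)(t)=\sum_{s\in\Omega}w(s)\,x(t-s),
$$

where $w(s)\in\mathbb R^{q\times n}$ and $\sigma$ is the entrywise ReLU.

### 3.2 Parameterization

All filter coefficients are independent standard Gaussians. We consider *box filters*, with $\Omega=\{0,\dots,k-1\}^d\subset\mathbb Z_N^d$, and *full-length filters*, with $\Omega=G$. A box filter with $k=N$ is full-length.

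Adding channels preserves injectivity. We write $q^*(n,G)$ for the least $q$ at which the full-length layer is injective with probability at least $1/2$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

## 4. Theoretical Analysis of Injectivity

### 4.1 Reduction to counting active frame elements

The ReLU selects an input-dependent subfamily of the convolution frame formed by the rows of $W$ (Ye & Sung, 2019). We index this subfamily by

$$
A(x)=\{(t,j):(Wx)_j(t)\ge0\}.
$$

The first statement below is the criterion of Puthawala et al. (2022). The second shows that weight sharing creates no unexpected dependence among the rows.

**Proposition 1.**

1) *For any filters, $F$ is injective if and only if, for every $x$, the rows indexed by $A(x)$ span the input space.*

2) *For full-length Gaussian filters, almost surely any $nK$ rows of $W$ span the input space.*

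Thus one input with $|A(x)|<n|G|$ destroys injectivity. For full-length filters, this is almost surely the only obstruction.

### 4.2 Failure of constant expansion

A long filter has many independent frequency responses. Among them, some progression or subgroup of frequencies is passed almost unchanged by every channel. An input built from these frequencies can make all outputs negative except on narrow spikes.

**Theorem 2.**

1) *Consider box filters on $\mathbb Z_N^d$, with $2\le k\le N$. If*
$$
q<2n\quad\text{or}\quad q\le c\sqrt{\frac{n\log k}{\log(2+n^{-1}\log k)}},
$$
*then $F$ is injective with probability at most $\frac14k^{-1/6}$.*

2) *Consider full-length filters on $\mathbb Z_2^d$. If $q<2n$ or $q\le c\sqrt{n\log K}$, then $F$ is injective with probability at most $\frac14K^{-1/3}$.*

### 4.3 Geometry of the range

For the converse we must limit how narrow the spikes can be, over all inputs. For $y:G\to\mathbb R^q$, define

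$$
\|y\|_p=\Big(\sum_{j=1}^q\big(\mathbb E_t|y_j(t)|^p\big)^{2/p}\Big)^{1/2},
$$

where $\mathbb E_t$ is the average over $G$.

**Theorem 3.** *For full-length Gaussian filters with $q\ge2n$, with probability at least $1-e^{-8q}$,*

$$
\|Wx\|_2^2\le C\Big(1+\frac{\log K}{q}\Big)\|Wx\|_1^2\qquad\text{for all }x.
$$

The proof shows that the leading Fourier coefficients of a spiky signal have a short description. There are too few such descriptions for any of them to fit the random range of $W$.

### 4.4 The injectivity threshold

**Theorem 4.** *Consider full-length Gaussian filters on any finite abelian group of order $K$. If*

$$
q\ge C\big(n+\sqrt{n\log K}\big),
$$

*then $F$ is injective with probability at least $1-e^{-cq}$.*

*Proof.* We work on the intersection of three events.

The first is the almost sure event of Proposition 1.

The second is that every $Wx$ has at least $q/4$ channels with nonnegative mean. The vector of means is $\big(\sum_s w(s)\big)\mathbb E_tx(t)$, and this matrix has independent Gaussian rows. By the Vapnik–Chervonenkis inequality for homogeneous half-spaces, the event fails with probability at most $8(eq/n)^ne^{-q/512}$.

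The third is that Theorem 3 holds for every sublayer with $\lceil q/8\rceil$ channels. This fails with probability at most $2^qe^{-q}$. Since $q\ge Cn$, the total failure probability is at most $e^{-cq}$.

Suppose that $F$ is not injective. By Proposition 1, some $y=Wx$ has fewer than $nK$ nonnegative entries. Put $\delta=8n/q<1$. Fewer than $q/8$ channels are nonnegative on a fraction at least $\delta$ of $G$. Hence there is a set $J$ of $\lceil q/8\rceil$ channels, each of which has nonnegative mean and is nonnegative on a fraction less than $\delta$.

For $j\in J$ we have $y_j\ne0$ and

$$
\mathbb E_t|y_j|\le2\,\mathbb E_t\sigma(y_j)\le2\sqrt\delta\,(\mathbb E_ty_j^2)^{1/2}.
$$

Theorem 3 for the sublayer $J$ now gives

$$
1\le C\,\frac nq\Big(1+\frac{\log K}{q}\Big).
$$

This is impossible when the constant in the hypothesis is large enough. ∎

Combining Theorems 2 and 4 gives the threshold.

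**Corollary 5.** *Every abelian group $G$ of order $K$ satisfies $q^*(n,G)\le C(n+\sqrt{n\log K})$. Moreover,*

$$
q^*(n,\mathbb Z_2^d)=\Theta\big(n+\sqrt{nd}\big),\qquad
q^*(n,\mathbb Z_N^d)\ge c\left(n+\sqrt{\frac{n\log N}{\log(2+n^{-1}\log N)}}\right).
$$

*In particular, for fixed $d$, we have $q^*(n,\mathbb Z_N^d)=O(n)$ if and only if $\log N=O(n)$.*

## 5. Discussion and Conclusion

Weight sharing changes the redundancy that a random ReLU layer needs. For full-length filters, fixed $n$ and fixed spatial dimension, the threshold is $(\log K)^{1/2+o(1)}$ channels. Above it, the input can be recovered by linear programming, since the preimage of an output is defined by linear equations and inequalities (Lei et al., 2019).

Injectivity sets in before the layer is well conditioned. At a given frequency, a given input channel has gain below $\varepsilon$ times the typical gain with probability at least $(c\varepsilon)^{2q}$. There are at least $K/2$ independent frequencies, so the condition number of $W$ diverges when $q=o(\log K)$. Theorem 4 therefore cannot come from a near-isometry estimate.

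Two questions remain open. One is the factor $\sqrt{\log\log K}$ between our bounds on $\mathbb Z_N^d$. The other is whether Theorem 4 extends to box filters with $k<N$, whose frequency responses are dependent.

## References

- Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.
- Bruna, J., Szlam, A., and LeCun, Y. Signal recovery from pooling representations. *ICML*, 2014.
- Gentile, C. The robustness of the $p$-norm algorithms. *Machine Learning*, 2003.
- Gilbert, A., Zhang, Y., Lee, K., Zhang, Y., and Lee, H. Towards understanding the invertibility of convolutional neural networks. arXiv:1705.08664, 2017.
- Guédon, O., Mendelson, S., Pajor, A., and Tomczak-Jaegermann, N. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.*, 2008.
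- Haider, D., Ehler, M., and Balazs, P. Injectivity of ReLU layers: tools from frame theory. arXiv:2406.15856, 2024.
- Lee, J. R. Covering the large spectrum and generalized Riesz products. *SIAM J. Discrete Math.*, 2017.
- Lei, Q., Jalal, A., Dhillon, I., and Dimakis, A. Inverting deep generative models, one layer at a time. *NeurIPS*, 2019.
- Maillard, A., Bandeira, A., Belius, D., Dokmanić, I., and Nakajima, S. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.
- Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. *JMLR*, 2022.
- Talagrand, M. Selecting a proportion of characters. *Israel J. Math.*, 1998.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xie, X. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.
- Ye, J. C. and Sung, W. K. Understanding geometry of encoder-decoder CNNs. *ICML*, 2019.

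## A. Basic Definitions and Lemmas

In this appendix the filters are full-length, so $K=|G|$. Let $\mathcal H$ be the space of maps $G\to\mathbb R^q$, with inner product $\langle y,z\rangle=\sum_j\mathbb E_ty_j(t)z_j(t)$.

Let $\Gamma$ contain one character from each set $\{\xi,\bar\xi\}$. The spaces

$$
\mathcal H_\xi=\{\operatorname{Re}(a\xi):a\in\mathbb C^q\},\qquad \xi\in\Gamma,
$$

decompose $\mathcal H$ orthogonally and have dimension $q$ or $2q$. We write $y_\xi$ for the projection of $y$ onto $\mathcal H_\xi$, and $y_\Lambda$ for its projection onto $\mathcal H_\Lambda=\bigoplus_{\xi\in\Lambda}\mathcal H_\xi$. For $\psi\in\mathcal H_\xi$ and every $r\ge2$,

$$
\|\psi\|_r\le\sqrt2\,\|\psi\|_2. \tag{1}
$$

Put $W_\xi=K^{-1/2}\sum_sw(s)\overline{\xi(s)}$, so that $W(a\xi)=\sqrt K\,(W_\xi a)\xi$ for $a\in\mathbb C^n$. The matrices $W_\xi$, $\xi\in\Gamma$, are independent and standard Gaussian. They are real when $\xi$ is real, and complex otherwise. Hence the range of $W$ is $\bigoplus_\xi V_\xi$, where the subspaces $V_\xi\subset\mathcal H_\xi$ are independent.

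We use three standard facts. For the first two see Vershynin (2018), and for the third see Ball et al. (1994).

**(F1)** The unit sphere of a $D$-dimensional normed space has a symmetric $1/2$-net with at most $2\cdot5^D$ points. The norm of a linear functional is at most twice its maximum on this net.

**(F2)** By Sudakov's inequality, a bounded subset $B$ of Euclidean space is covered by at most $\exp(C\omega(B)^2/\varepsilon^2)$ balls of radius $\varepsilon$. Here $\omega(B)=\mathbb E\sup_{u\in B}\langle u,g\rangle$, with $g$ standard Gaussian.

**(F3)** For $r\ge2$, the function $\Psi(\phi)=\frac12\|\phi\|_r^2$ satisfies

$$
\Psi(\phi+\psi)\le\Psi(\phi)+\langle\nabla\Psi(\phi),\psi\rangle+\tfrac{r-1}2\|\psi\|_r^2.
$$

This is the smoothness inequality of $L_r$, summed over channels.

**Lemma 6.** *If $q\ge2n$, $0<\theta\le1/3$ and $u\in\mathcal H_\xi$ is fixed, then*

$$
\mathbb P\big(\operatorname{dist}(u,V_\xi)<\theta\|u\|_2\big)\le(3\theta)^{q/2}.
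$$

*Proof.* Assume $u\ne0$. By orthogonal or unitary invariance, the squared relative distance has the law of $X/(X+Y)$, with independent $X\sim\chi^2_a$ and $Y\sim\chi^2_b$. Here $(a,b)$ is $(q-n,n)$ or twice this pair, so $b\le a$ and $a\ge q/2$. The event implies $X<2\theta^2Y$. Its probability is therefore at most

$$
\mathbb E\,e^{Y/4-X/(8\theta^2)}\le2^{b/2}(2\theta)^a\le(3\theta)^{q/2}.\qquad∎
$$

## B. Proof of Proposition 1

1) If a nonzero $v$ is annihilated by the rows in $A(x)$, then $F(x+\varepsilon v)=F(x)$ for small $\varepsilon$.

Conversely, suppose $F(x')=F(x'')$ with $x'\ne x''$. Set $x=(x'+x'')/2$ and $v=x'-x''$. Wherever $Wv$ is nonzero, the two pre-activations differ but have the same ReLU, so their average is negative. Hence the rows in $A(x)$ annihilate $v$.

2) Fix $A_1,\dots,A_q\subset G$ with $\sum_j|A_j|=nK$. Fix also a nonempty set $S$ of characters that is closed under conjugation. Let $P_S$ be the space of real scalar functions with spectrum in $S$. It has dimension $|S|$ and is invariant under translations.

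Choose $|S|$ points of $G$ whose evaluations are linearly independent on $P_S$. Every translate of this point set has the same property. By averaging, some translate meets $A_j$ in at least $|S||A_j|/K$ points. Thus restriction to $A_j$ has rank at least $|S||A_j|/K$ on $P_S$.

Let the input $v$ have spectrum exactly $S$. The map from the filters of channel $j$ to $(Wv)_j$ is onto $P_S$, because their responses at distinct elements of $\Gamma$ can be prescribed freely. Therefore the conditions $(Wv)_j|_{A_j}=0$ for all $j$ define a subspace of filters of codimension at least

$$
\sum_j|S||A_j|/K=n|S|.
$$

The unit vectors $v$ with spectrum exactly $S$ form a semialgebraic set of dimension $n|S|-1$. So the pairs $(v,w)$ satisfying these conditions form a semialgebraic set of dimension at most $qnK-1$. Its projection to the filter space $\mathbb R^{qnK}$ has measure zero. A finite union over $S$ and $(A_j)$ completes the proof. ∎

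## C. Proof of Theorem 2

By Proposition 1, it suffices to find $x$ with $|A(x)|<n|G|$.

If $q<2n$, choose $x$ such that $Wx$ has no zero entry, which is almost surely possible. Then $x$ or $-x$ works. We assume $q\ge2n$ from now on. In this range, taking $c$ small in the hypothesis forces $k$, respectively $K$, to exceed any prescribed absolute constant.

### C.1 Box filters

On inputs that depend only on the first spatial coordinate, the layer acts as a one-dimensional layer with $k$ independent Gaussian taps. We may therefore take $d=1$.

Set $m=\lceil3q/n\rceil$ and $h=2m$. For small $c$ we have $6\le m\le4q/n\le2+n^{-1}\log k$. Consequently

$$
qm\log m\le4c^2\log k,\qquad q,h\le\log k. \tag{2}
$$

**A template.** Write $e(v)=e^{2\pi iv}$, and let $|v|_{\mathbb T}$ be the distance from $v$ to the nearest integer. Define

$$
P(v)=\sum_{b=0}^{2m}\min(b,2m-b)\,e(bv),\qquad
R(v)=\Big(\frac6{m^2}-|1-e(v)|^2\Big)|P(v)|^2.
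$$

Parseval's identity gives $\int_0^1|P|^2\ge2m^3/3$ and $\int_0^1|(1-e)P|^2=2m$. Hence $\int_0^1R\ge2m$.

Let $f=R-\int_0^1R$. Since $|1-e(v)|\ge4|v|_{\mathbb T}$,

$$
f(v)\le-2m\qquad\text{whenever }|v|_{\mathbb T}\ge1/m. \tag{3}
$$

Moreover, $f(v)=\sum_{0<|b|<h}f_b\,e(bv)$ with $\sum_b|f_b|\le10m^4$.

**Separated progressions.** Put $\Delta=k^{-1/2}$ and $T=\lceil k^{1/4}\rceil$. We choose $\omega_1,\dots,\omega_T\in N^{-1}\mathbb Z/\mathbb Z$ one at a time. Let $U$ consist of $0$ and the points $b\omega_a$, $|b|<h$, from earlier choices. We require the next $\omega$ to satisfy

$$
|b\omega-\nu|_{\mathbb T}\ge\Delta\qquad(1\le b\le2h,\ \nu\in U).
$$

Each pair $(b,\nu)$ excludes $b$ arcs of length $2\Delta/b$, and so at most $2\Delta N+2h$ grid points. In total at most $4h^2T(2\Delta N+2h)<N$ points are excluded, by (2) and $N\ge k$. The choice is therefore possible. All points $b\omega_a$ with $0<|b|<h$ are then $\Delta$-separated, and each $\omega_a$ has order greater than $2h$.

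**An almost unchanged progression.** Let

$$
g_j(\nu)=k^{-1/2}\sum_{s=0}^{k-1}w(s)_{j1}\,e(-\nu s).
$$

For $\Delta$-separated $\nu$ and $\nu'$, summing a geometric series gives $|\mathbb E\,g_j(\nu)\overline{g_j(\nu')}|\le1/(2k\Delta)$.

Consider the real and imaginary parts of $\sqrt2\,g_j(b\omega_a)$, for all $j$, all $a$ and $1\le b<h$. Their covariance matrix $\Sigma$ satisfies

$$
\|\Sigma-I\|_F\le2hT\sqrt{q/k}.
$$

By the formula for Gaussian relative entropy and Pinsker's inequality, their joint law is within $k^{-1/5}$ in total variation of the standard Gaussian law.

Call $a$ *good* if $|g_j(b\omega_a)-1|\le1/(10m^4)$ for all $j$ and all $1\le b<h$. Under the standard Gaussian law these $T$ events are independent. By (2), each has probability at least $e^{-Cqm\log m}\ge k^{-1/8}$. Hence a good $a$ exists except with probability

$$
e^{-k^{1/8}}+k^{-1/5}\le\tfrac14k^{-1/6}.
$$

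For a good $a$, let the first input channel be $k^{-1/2}f(\omega_at)$, and set the others to zero. Then

$$
(Wx)_j(t)=\sum_bf_b\,g_j(b\omega_a)\,e(b\omega_at),
$$

which differs from $f(\omega_at)$ by at most $1$. By (3), it is negative unless $|\omega_at|_{\mathbb T}<1/m$. Since $\omega_a$ has order greater than $2h$, this happens on a fraction less than $3/m$ of $\mathbb Z_N$. Thus $|A(x)|<3qN/m\le nN$. ∎

### C.2 Dyadic convolution

Identify the characters with $\mathbb F_2^d$. Choose $m=2^a$ with $q/n<m\le2q/n$, so that $qm\le2c^2\log K$.

Call a character $\xi$ *good* if all entries in the first column of $W_\xi$ lie within $1/m$ of $1$. Characters are good independently, with a probability $\rho$ satisfying $\log(1/\rho)\le Cqa$.

Suppose that all nonzero elements of an $a$-dimensional subspace $H$ are good. Let

$$
f=\sum_{\xi\in H\setminus\{0\}}\xi=m\mathbf 1_{H^\perp}-1,
$$

and use $K^{-1/2}f$ as the first input channel, with the others zero. Every output channel differs from $f$ by less than $1$, so it is negative off $H^\perp$. Hence $|A(x)|\le qK/m<nK$.

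Let $X$ count such subspaces. Two independent uniform $a$-dimensional subspaces meet in dimension at least $b$ with probability at most $(m^2/K)^b$. Indeed, the first contains at most $m^b$ independent $b$-tuples, and each tuple lies in the second with probability at most $(m/K)^b$.

For $1\le b\le a$ we have $(2^b-1)/b\le m/a$. Chebyshev's inequality now gives

$$
\mathbb P(X=0)\le\sum_{b=1}^a\Big(\frac{m^2}K\Big)^b\rho^{-(2^b-1)}
\le\sum_{b\ge1}\Big(\frac{m^2e^{Cqm}}K\Big)^b
\le2K^{-1/2}\le\tfrac14K^{-1/3}.\qquad∎
$$

## D. Proof of Theorem 3

The two lemmas below are deterministic. In both, $2\le r\le K^3$ and $1/p+1/r=1$.

**Lemma 7.** *Let $\mathcal D_0,\mathcal D_1,\dots$ be a sequence of at most $K^2$ finite symmetric subsets of the unit ball of $\|\cdot\|_r$. For every $y\in\mathcal H$ with $\|y\|_p=1$, there are $z_i\in\mathcal H$ and $\rho_i>0$ such that*

$$
\max_{\psi\in\mathcal D_i}\langle y-z_i,\psi\rangle\le\rho_i,\qquad\sum_i\rho_i^2\le3r.
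$$

*The history $(z_j,\rho_j)_{j\le i}$ lies in a set that depends only on $r$ and $\mathcal D_0,\dots,\mathcal D_i$. This set has at most $\prod_{j\le i}K^C|\mathcal D_j|$ elements.*

*Proof.* Start from $\phi_0=0$, and put $z_i=\nabla\Psi(\phi_i)$. Let $\psi_i\in\mathcal D_i$ maximize $\langle y-z_i,\psi\rangle$. Let $\tau_i\ge0$ be this maximum, rounded down to a multiple of $1/K$. Define

$$
\phi_{i+1}=\phi_i+\frac{\tau_i}r\psi_i,\qquad\rho_i=\tau_i+\frac1K.
$$

By (F3), step $i$ decreases $\Psi(\phi)-\langle y,\phi\rangle$ by at least $\tau_i^2/(2r)$. This function starts at $0$, and it is at least $-1/2$ by Hölder's inequality. Thus $\sum_i\tau_i^2\le r$, and $\sum_i\rho_i^2\le2r+2\le3r$.

The history is determined by the pairs $(\psi_j,\tau_j)$, and each $\tau_j$ takes at most $1+K\sqrt r\le K^C$ values. ∎

We apply Lemma 7 twice. The first run locates the large Fourier coefficients, and the second approximates their values.

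**Lemma 8.** *Let $M\ge1$ be an integer, and put $m_l=2^lM$ for those $l\ge0$ with $m_l\le|\Gamma|$. There are lists $\mathcal L_l$ of pairs $(\Lambda,u)$, where $\Lambda\subset\Gamma$, $|\Lambda|=m_l$ and $u\in\mathcal H_\Lambda$, with the following properties.*

1) *For an absolute constant $C_1\ge1$,*
$$
\log|\mathcal L_l|\le C_1m_l\Big(q+\frac{\log K}M\Big). \tag{4}
$$

2) *Let $\|y\|_p=1$, and let $a_1\ge a_2\ge\cdots$ be the numbers $\|y_\xi\|_2$ in decreasing order. There are $(\Lambda_l,u^l)\in\mathcal L_l$ and $\alpha_l,\beta_l>0$ such that*
$$
\min_{\xi\in\Lambda_l}\|y_\xi\|_2\ge a_{m_l}-6\alpha_l,\qquad
\|y_{\Lambda_l}-u^l\|_2\le2\sqrt r\,\beta_l, \tag{5}
$$
$$
\sum_l2^l\alpha_l^2\le3r,\qquad\sum_l\beta_l^2\le3r. \tag{6}
$$

*Proof.* All nets, covers and tie-breaking rules are fixed in advance.

**First run.** Take a net from (F1) for the Euclidean unit sphere of each $\mathcal H_\xi$. Let $\mathcal D$ be their union, divided by $\sqrt2$. It has at most $2K5^{2q}$ elements, and by (1) it lies in the unit ball of $\|\cdot\|_r$. Apply Lemma 7 for $2K$ steps with $\mathcal D_i=\mathcal D$. By (F1),

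$$
\max_\xi\|(y-z_i)_\xi\|_2\le3\rho_i.
$$

Choose $i_l$ to minimize $\rho_i$ over $2^l-1\le i<2^{l+1}-1$, and put $\alpha_l=\rho_{i_l}$. This gives the first bound in (6).

Let $\Lambda_l$ consist of the $m_l$ frequencies at which $\|(z_{i_l})_\xi\|_2$ is largest. A perturbation of size $3\alpha_l$ changes each order statistic by at most $3\alpha_l$. This gives the first bound in (5).

The sets $\Lambda_0,\dots,\Lambda_l$ are determined by the first $2^{l+1}$ steps of the history. So there are at most $\exp(C2^l(q+\log K))$ possibilities for them.

**Second run.** Let $\mathcal D_l$ be a net from (F1) for the unit sphere of $(\mathcal H_{\Lambda_l},\|\cdot\|_r)$. It has at most $2\cdot5^{2qm_l}$ elements. Lemma 7, with one step for each $l$, gives vectors $z'_l$ and numbers $\beta_l$ that satisfy the second bound in (6). By (F1),

$$
(y-z'_l)_{\Lambda_l}\in2\beta_lB_l,\qquad
B_l=\{u\in\mathcal H_{\Lambda_l}:\langle u,\psi\rangle\le\|\psi\|_r\ \text{ for all }\psi\in\mathcal H_{\Lambda_l}\}.
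$$

If $g$ is standard Gaussian in $\mathcal H_{\Lambda_l}$, each $g_j(t)$ has variance at most $2m_l$. By Jensen's inequality and the Gaussian moment bound,

$$
\omega(B_l)\le\mathbb E\|g\|_r\le\sqrt{2qm_lr}.
$$

By (F2), $B_l$ is covered by $e^{Cqm_l}$ balls of radius $\sqrt r$. For a suitable center $b_l$, the vector $u^l=(z'_l)_{\Lambda_l}+2\beta_lb_l$ satisfies the second bound in (5).

Given $\Lambda_0,\dots,\Lambda_l$, the triple $(z'_l,\beta_l,b_l)$ has at most $\exp(Cqm_l+C(l+1)\log K)$ possible values. Multiplying the two counts, and using $l+1\le2^l=m_l/M$, proves (4). ∎

### D.1 Proof

Put

$$
L=2+\frac{\log K}q,\qquad r=4+\log L,\qquad
M=\Big\lceil\frac{16C_1L}{\log L}\Big\rceil,\qquad
\theta=\tfrac13e^{-4(C_1+11)}L^{-1/4}.
$$

Then $r\le K^3$ and $C_1\log K/M\le q\log L/16$.

Call a pair $(\Lambda,u)\in\mathcal L_l$ *aligned* if

$$
\operatorname{dist}(u_\xi,V_\xi)<\theta\|u_\xi\|_2
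$$

for at least half of the frequencies $\xi\in\Lambda$. The lists do not depend on $W$, and the $V_\xi$ are independent. By Lemma 6 and (4), some pair in $\mathcal L_l$ is aligned with probability at most

$$
|\mathcal L_l|\,2^{m_l}(3\theta)^{qm_l/4}\le e^{-10qm_l}.
$$

Summing over $l$, with probability at least $1-e^{-8q}$ no listed pair is aligned. We assume this from now on.

Let $y=Wx\ne0$, normalized so that $\|y\|_p=1$, and apply Lemma 8. By (5), at least half of the frequencies in $\Lambda_l$ satisfy

$$
\|y_\xi-u^l_\xi\|_2^2\le8r\beta_l^2/m_l.
$$

Since the pair is not aligned, one of these frequencies also satisfies $\operatorname{dist}(u^l_\xi,V_\xi)\ge\theta\|u^l_\xi\|_2$. Because $y_\xi\in V_\xi$, at this frequency

$$
\|y_\xi\|_2\le(1+\theta^{-1})\,\|y_\xi-u^l_\xi\|_2.
$$

The first bound in (5) then gives

$$
m_la_{m_l}^2\le C\big(m_l\alpha_l^2+r\beta_l^2/\theta^2\big).
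$$

Also $a_1\le\sqrt2$, by (1) and Hölder's inequality. Summing over dyadic blocks and using (6),

$$
\|y\|_2^2\le Ma_1^2+\sum_lm_la_{m_l}^2\le C\big(Mr+r^2/\theta^2\big)\le CL.
$$

By homogeneity, $\|y\|_2^2\le CL\|y\|_p^2$ on the whole range of $W$. Hölder's inequality, applied over $G$ and then over channels, gives $\|y\|_p\le\|y\|_1^{1-2/r}\|y\|_2^{2/r}$. Therefore

$$
\|y\|_2^2\le(CL)^{r/(r-2)}\|y\|_1^2\le C'L\,\|y\|_1^2,
$$

where the last step uses $r\ge4$ and $L^{2/(r-2)}\le e^2$. ∎
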